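# A short proof of asymptotic normality in nonlinear quantile regression under local alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the limit theorem on which Behl, Claeskens and Dette base their focused information criterion for quantile regression. The setting is a smooth, identifiable nonlinear model with a compact parameter space, an interior parameter, and independent responses whose densities are regular and bounded away from zero at the quantile. One application of Morrey's inequality controls the objective function at all scales and gives consistency, the rate of convergence and the normal limit. Without the lower bound on the densities the conclusion holds exactly when the estimator is consistent, and an example shows that mere positivity does not ensure this.

Keywords and Phrases: nonlinear quantile regression, local alternatives, Morrey's inequality

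AMS Subject Classification: 62J02, 62F12

## 1 Introduction

Regression quantiles go back to Koenker and Bassett (1978). In linear models their objective function is convex, so a pointwise quadratic approximation is enough for asymptotic normality [see Pollard (1991), Hjort and Pollard (1993) or Knight (1998)]. In nonlinear models the objective function is neither convex nor smooth, and the theory takes more work [see Oberhofer (1982), Weiss (1991), Jurečková and Procházka (1994), Wang (1995) or Oberhofer and Haupt (2016)].

The standard treatment of such criteria has three stages. A uniform law of large numbers gives consistency, a decomposition of the parameter space into shells gives the rate, and stochastic equicontinuity gives the limit. The last two stages rest on maximal inequalities proved by chaining [see van der Vaart (1998), Theorem 5.23, Corollary 5.53 and Lemma 19.31, for the i.i.d. case].

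Behl et al. (2012) extended the focused information criterion of Claeskens and Hjort (2003) to nonlinear quantile regression. Their main result, Theorem 3.2, is the limit distribution of the estimator in each sub-model under local alternatives. Their argument also has three stages: consistency by a covering argument, stochastic boundedness by contradiction, and a quadratic expansion. The expansion is derived for a fixed argument and then evaluated at the estimator, a step which calls for a uniform bound on the remainder.

The aim of this note is to obtain all three stages from one elementary estimate. The check function is Lipschitz, so the centered remainder in the expansion is the integral of its gradient along every segment. At a fixed point this gradient is a sum of bounded independent terms, and its moments are small. Morrey's inequality bounds the remainder everywhere by a single weighted integral of a power of the gradient. By Fubini's theorem, the expectation of this integral involves only moments at fixed points. No covering, chaining or decomposition into shells is needed.

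Several ingredients are borrowed. Sobolev embeddings are an established tool for bounding suprema of random fields. The closest work known to us in this respect is that of Yoshida (2011, 2021), who treats twice continuously differentiable criteria [see Remark 2.2 of the latter paper]. Weighted bounds for the remainder, and the way a rate and a limit are deduced from them, are due to Huber (1967) and Pollard (1985). The averaging proof of Morrey's inequality is the textbook one [see Brezis (2011), Theorem 9.12]. What we add is to apply this inequality to the discontinuous gradient of the quantile criterion, with a weight that covers the whole parameter space at once.

Section 2 fixes the notation. Section 3 states the assumptions, explains how they relate to the original wording, and proves the theorem. Section 4 compares the argument with earlier ones, and the key estimate is proved in full in Section 5.

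## 2 Preliminaries

Fix $\tau\in(0,1)$. The $\tau$-quantile of a response at the design point $x\in\mathcal X$ is modeled by $g(x;\beta)$, where $\beta\in\Theta\subset\mathbb R^q$. The first $p$ coordinates of $\beta$ belong to every sub-model, and in the narrow model the others are fixed at $\gamma_0\in\mathbb R^{q-p}$. With $\beta_{0,full}=(\beta_1,\dots,\beta_p,\gamma_0^t)^t$, the true parameter for sample size $n$ is

$$\beta_{true}=\beta_{0,full}+\tilde\delta/\sqrt n,\qquad \tilde\delta=(0,\dots,0,\delta^t)^t,\quad \delta\in\mathbb R^{q-p}. \tag{2.1}$$

A set $S\subset\{p+1,\dots,q\}$ defines a sub-model of dimension $d=p+|S|$, whose parameter $\beta_S$ has the coordinates $\{1,\dots,p\}\cup S$. We complete $\beta_S$ to a vector in $\mathbb R^q$ by the remaining entries of $\gamma_0$, and $g(x;\beta_S)$ is the value of $g$ at the completed vector. The set $\Theta_S$ consists of those $\beta_S$ whose completion lies in $\Theta$, and $\beta_{0,S}$ is the subvector of $\beta_{0,full}$.

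Given responses $Y_1,\dots,Y_n$ at the design points $x_1,\dots,x_n$, the estimator $\hat\beta_S$ is any measurable minimizer over $\Theta_S$ of

$$\sum_{i=1}^n\rho_\tau(Y_i-g(x_i;\beta_S)),\qquad \rho_\tau(z)=z\psi_\tau(z),\quad \psi_\tau(z)=\tau-\mathbb 1_{\{z<0\}}. \tag{2.2}$$

## 3 Asymptotic properties

We work under the following assumptions, numbered as in Behl et al. (2012). None of the constants depends on $i$ or $n$.

**(A0)** $\Theta$ and $\mathcal X$ are compact, and $\beta_{0,full}$ is an interior point of $\Theta$.

**(A1)**

- (i) $Y_1,\dots,Y_n$ are independent with densities $f_{1n},\dots,f_{nn}$. We write $w_i=f_{in}(g(x_i;\beta_{true}))$.
- (ii) $w_i\ge c_0>0$.
- (iii) $f_{in}\le K$.
- (iv) For some $\eta>0$, the function $u\mapsto f_{in}(u+g(x_i;\beta_{0,full}))$ is differentiable on $[-\eta,\eta]$, with derivative bounded by $K_2$ in absolute value.

**(A2)** On an open set containing $\Theta$, the function $\beta\mapsto g(x;\beta)-g(x;\beta_{0,full})$ is twice continuously differentiable. It and its first two derivatives are bounded there, uniformly in $x$. We write $m_i$ for the gradient of $g(x_i;\cdot)$ at $\beta_{0,full}$.

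**(A3)** There are positive definite matrices $V$ and $Q$ such that

$$\frac1n\sum_{i=1}^n m_im_i^t\to V,\qquad \frac1n\sum_{i=1}^n w_im_im_i^t\to Q=\begin{pmatrix}Q_{00}&Q_{01}\\ Q_{10}&Q_{11}\end{pmatrix},$$

where $Q_{00}$ is of size $p\times p$.

**(A4)** The errors $\varepsilon_i=Y_i-g(x_i;\beta_{true})$ satisfy $P(\varepsilon_i\le0)=\tau$.

**(A5)** For some $k_1>0$, all large $n$ and all $\beta\in\Theta$,

$$\frac1n\sum_{i=1}^n[g(x_i;\beta)-g(x_i;\beta_{0,full})]^2\ge k_1\|\beta-\beta_{0,full}\|^2 .$$

Three points are made explicit here. First, the bounds in (A2) are those which Behl et al. (2012) infer from compactness and use in their Sections 7.1 and 7.4. Second, the interior point condition is tacit in their proof. It cannot be omitted, because an estimator confined to one side of the parameter has no nondegenerate normal limit.

Third, their (A1)(ii) is printed as $w_i\neq0$ for all $i$ and $n$, and we read it uniformly. Under the literal reading the theorem is false (Example 3.3). The second part of Theorem 3.2 covers every case in which its conclusion remains true under that reading. These remarks concern the 2012 version of the paper, and we make no claim about the wording of the journal version, Behl et al. (2014).

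Assumptions (A1)(ii) and (A5) will be used only through their consequence

$$\frac1n\sum_{i=1}^n w_i[g(x_i;\beta)-g(x_i;\beta_{0,full})]^2\ge\kappa\|\beta-\beta_{0,full}\|^2,\qquad\beta\in\Theta, \tag{3.1}$$

for some $\kappa>0$ and all large $n$.

From now on $S$ is fixed and $n$ is large. The letters $c$ and $C$ denote positive constants which may change from line to line and do not depend on $i$, $n$, the data or the arguments of the functions involved. Let $m_{i,S}$, $V_S$ and $Q_S$ be the subvector of $m_i$ and the principal submatrices of $V$ and $Q$ that belong to the sub-model. By (A1)(iv), evaluating the densities at $g(x_i;\beta_{0,S})$ in (A3) would give the same $Q_S$.

Multiplying the difference in (A2) by a smooth cutoff function equal to one on $\Theta$ does not change the model. We may therefore assume that (A2) holds on all of $\mathbb R^q$. For $v\in\mathbb R^d$ put $\langle v\rangle=1+\|v\|$ and

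$$\Delta_i(v)=g(x_i;\beta_{0,S}+v/\sqrt n)-g(x_i;\beta_{true}),\qquad m_{i,S}(v)=\sqrt n\,\nabla\Delta_i(v).$$

Then (A2) and (2.1) give

$$|\Delta_i(v)|+\|m_{i,S}(v)-m_{i,S}\|\le C\langle v\rangle/\sqrt n,\qquad \|m_{i,S}(v)\|\le C. \tag{3.2}$$

The statistic $\hat T_n=\sqrt n(\hat\beta_S-\beta_{0,S})$ minimizes

$$G_n(v)=\sum_{i=1}^n\big[\rho_\tau(\varepsilon_i-\Delta_i(v))-\rho_\tau(\varepsilon_i-\Delta_i(0))\big]$$

over $\mathcal T_n=\sqrt n(\Theta_S-\beta_{0,S})$. The variables $\psi_\tau(\varepsilon_i)$ are independent and bounded, with mean $0$ and variance $\tau(1-\tau)$. Hence, by Lindeberg's theorem,

$$\Gamma_n:=\frac1{\sqrt n}\sum_{i=1}^n\psi_\tau(\varepsilon_i)m_{i,S}\xrightarrow{D}\mathcal N(0,\tau(1-\tau)V_S). \tag{3.3}$$

The only other probabilistic fact we need concerns the remainder $R_n$ defined by

$$G_n(v)=E[G_n(v)]-v^t\Gamma_n+R_n(v).$$

In the Appendix we prove, without using (A1)(ii) or (A5), that

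$$M_n:=\sup_{v\in\mathbb R^d}\frac{|R_n(v)|}{\langle v\rangle^2}\xrightarrow{P}0. \tag{3.4}$$

### 3.1 Consistency at the parametric rate

The supremum in (3.4) is unrestricted, so the rate can be obtained without first proving consistency.

**Theorem 3.1** *If (A0)–(A5) and (2.1) hold, then $\sqrt n(\hat\beta_S-\beta_{0,S})=O_P(1)$ for every sub-model $S$.*

**Proof.** We have $E[G_n(v)]=\sum_i[H_i(\Delta_i(v))-H_i(\Delta_i(0))]$, where

$$H_i(a)=E[\rho_\tau(\varepsilon_i-a)-\rho_\tau(\varepsilon_i)]=\int_0^a\big(P(\varepsilon_i\le s)-\tau\big)\,ds.$$

The density of $\varepsilon_i$ at $s$ differs from $w_i$ by at most $C|s|$. For $|s|\le\eta/2$ this follows from (A1)(iv), since $|\Delta_i(0)|\le\eta/2$, and for the other $s$ it follows from (A1)(iii). Integrating twice and using (A4) gives

$$|H_i(a)-\tfrac12w_ia^2|\le C|a|^3,\qquad a\in\mathbb R. \tag{3.5}$$

In particular $\sum_iH_i(\Delta_i(0))\le C$.

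Let $v\in\mathcal T_n$. Since $\Theta$ is bounded, $\langle v\rangle\le C\sqrt n$, and (3.2) gives $\sum_i|\Delta_i(v)|^3\le C\langle v\rangle^2$. Moreover, by (3.1),

$$\sum_i w_i\Delta_i(v)^2\ge\frac12\sum_i w_i(\Delta_i(v)-\Delta_i(0))^2-\sum_i w_i\Delta_i(0)^2\ge\frac\kappa4\langle v\rangle^2-C.$$

By (A4), $H_i$ is nonincreasing to the left of $0$ and nondecreasing to the right. So for every $\lambda\in(0,1]$ we obtain from (3.5)

$$\sum_iH_i(\Delta_i(v))\ge\sum_iH_i(\lambda\Delta_i(v))\ge\lambda^2\Big(\frac\kappa8-C\lambda\Big)\langle v\rangle^2-C .$$

Fixing a small $\lambda$ yields

$$E[G_n(v)]\ge c\langle v\rangle^2-C,\qquad v\in\mathcal T_n. \tag{3.6}$$

Consequently

$$0=G_n(0)\ge G_n(\hat T_n)\ge(c-M_n)\langle\hat T_n\rangle^2-\|\Gamma_n\|\langle\hat T_n\rangle-C.$$

On the event $\{M_n\le c/2\}$ this implies $\langle\hat T_n\rangle\le2(\|\Gamma_n\|+C)/c$. The assertion follows from (3.3) and (3.4). □

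### 3.2 The limit distribution under local alternatives

The first part of the next result is the main theorem of Behl et al. (2012). The matrix $\pi_S$, of size $|S|\times(q-p)$, selects the rows that belong to $S$.

**Theorem 3.2** *If (A0)–(A5) and (2.1) hold, then for every sub-model $S$*

$$\sqrt n(\hat\beta_S-\beta_{0,S})\xrightarrow{D}\mathcal N\Big(Q_S^{-1}\begin{pmatrix}Q_{01}\\ \pi_SQ_{11}\end{pmatrix}\delta,\ \tau(1-\tau)Q_S^{-1}V_SQ_S^{-1}\Big). \tag{3.7}$$

*If (A1)(ii) and (A5) are omitted from the assumptions, then (3.7) holds if and only if $\hat\beta_S\xrightarrow{P}\beta_{0,S}$.*

**Proof.** By Taylor's formula, $\sqrt n\,\Delta_i(v)=m_{i,S}^tv-m_i^t\tilde\delta+O(n^{-1/2})$, uniformly in $i$ and in $v$ from a bounded set. With (3.5) and (A3) it follows that, uniformly on bounded sets,

$$E[G_n(v)]=\frac12\sum_iw_i\big(\Delta_i(v)^2-\Delta_i(0)^2\big)+o(1)=\frac12v^tQ_Sv-v^tb_S+o(1),$$

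where

$$b_S=\lim_{n\to\infty}\frac1n\sum_iw_im_{i,S}m_i^t\tilde\delta=\begin{pmatrix}Q_{01}\\ \pi_SQ_{11}\end{pmatrix}\delta .$$

Put $U_n=Q_S^{-1}(\Gamma_n+b_S)$. By (3.4),

$$G_n(v)=\tfrac12v^tQ_Sv-v^tQ_SU_n+o_P(1)$$

uniformly on bounded sets. Both $\hat T_n$ and $U_n$ are $O_P(1)$, so both may be substituted for $v$. By (A0), $U_n\in\mathcal T_n$ with probability tending to one, and on this event

$$0\ge G_n(\hat T_n)-G_n(U_n)=\tfrac12(\hat T_n-U_n)^tQ_S(\hat T_n-U_n)+o_P(1).$$

As $Q_S$ is positive definite,

$$\hat T_n=Q_S^{-1}(\Gamma_n+b_S)+o_P(1), \tag{3.8}$$

and (3.7) follows from (3.3).

For the second part, (3.7) clearly implies consistency. Conversely, with $h=\beta-\beta_{0,full}$, the left-hand side of (3.1) equals $h^t(Q+o(1))h+O(\|h\|^3)$ by (A2) and (A3). Thus (3.1) holds for $\|h\|\le r_0$, with some fixed $r_0>0$, even without (A1)(ii) and (A5). Hence (3.6) holds for all $v\in\mathcal T_n$ with $\|v\|\le r_0\sqrt n$. If $\hat\beta_S$ is consistent, this set contains $\hat T_n$ with probability tending to one. The proof of Theorem 3.1 then gives $\hat T_n=O_P(1)$, and the argument above applies unchanged. □

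### 3.3 The role of assumption (A1)(ii)

If $g$ is linear in $\beta$, then (3.1) follows from (A3), and (3.7) needs neither (A1)(ii) nor (A5). In nonlinear models, positivity of the $w_i$ is not enough.

**Example 3.3** Let $\tau=1/2$, $p=1$, $q=2$, $\Theta=[-2,2]^2$, $\beta_{0,full}=(1,0)^t$ and $\delta=0$. Let the design run cyclically through $\mathcal X=\{1,2,3\}$, with

$$g(1;\beta)=\beta_1^2,\qquad g(2;\beta)=\beta_1,\qquad g(3;\beta)=\beta_2 .$$

The errors are independent and centered normal, with standard deviation $n^2$ if $x_i=2$ and $1$ otherwise. All $w_i$ are positive, and every assumption other than the uniform bound (A1)(ii) holds, with

$$V=\tfrac13\,\mathrm{diag}(5,1),\qquad Q=\tfrac1{3\sqrt{2\pi}}\,\mathrm{diag}(4,1).$$

The densities are continuous and (A5) has a matching upper bound, as Behl et al. (2012) also require.

With probability $1-O(1/n)$ we have $|\varepsilon_i|>3$ whenever $x_i=2$. On this event the criterion (2.2) is an even function of $\beta_1$ minus $\beta_1N_n/2$, where $N_n=\sum_{i:x_i=2}\operatorname{sign}(\varepsilon_i)$. If in addition $N_n<0$, every minimizer satisfies $\hat\beta_1\le0$. Since $P(N_n<0)\to1/2$ and the true value is $1$, the estimator is inconsistent and (3.7) fails.

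## 4 Discussion

In the proof of Behl et al. (2012), the uniform law of large numbers, the stochastic part of the quadratic expansion and the boundedness of $\hat T_n$ are separate arguments (their Sections 7.1, 7.3 and 7.4). Here all three are replaced by (3.4), whose uniformity also justifies evaluating the expansion at $\hat T_n$. Centering the errors at the true quantile removes the moment calculations of their Section 7.2, because the bias then comes from a deterministic Taylor expansion.

Compared with the empirical process route, the proof needs no preliminary consistency theorem, entropy bound or decomposition into shells. As in the convexity proofs for linear models, every moment is computed at a fixed parameter value, and the only limit theorem quoted is Lindeberg's.

Finally, the vectors $\Gamma_n$ of the various sub-models are subvectors of the one for the full model. Under (A0)–(A5), the representation (3.8) therefore gives the joint limit of all sub-model estimators as well.

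## 5 Appendix: Proof of (3.4)

**The gradient.** Define

$$\xi_i(v)=\psi_\tau(\varepsilon_i)m_{i,S}-\psi_\tau(\varepsilon_i-\Delta_i(v))m_{i,S}(v),\qquad D_n(v)=\frac1{\sqrt n}\sum_{i=1}^n\big(\xi_i(v)-E[\xi_i(v)]\big).$$

If $\phi$ is continuously differentiable on $[0,1]$, then $\rho_\tau\circ\phi$ is Lipschitz and has derivative $\psi_\tau(\phi)\phi'$ wherever $\phi\ne0$ or $\phi'=0$. The remaining points are isolated zeros of $\phi$, so there are at most countably many. Apply this to $\phi(s)=\varepsilon_i-\Delta_i(z+s(y-z))$, integrate, sum over $i$ and subtract expectations. This gives

$$R_n(y)-R_n(z)=\int_0^1D_n(z+s(y-z))^t(y-z)\,ds,\qquad y,z\in\mathbb R^d. \tag{5.1}$$

**Moments at a fixed point.** By (3.2) the $\xi_i(v)$ are uniformly bounded, and

$$\|\xi_i(v)\|\le\|m_{i,S}(v)-m_{i,S}\|+C\,\mathbb 1_{\{|\varepsilon_i|\le|\Delta_i(v)|\}}.$$

Fix a coordinate, and let $\zeta_i$ be that coordinate of $\xi_i(v)-E[\xi_i(v)]$. The $\zeta_i$ are independent and centered. By (3.2) and (A1)(iii) they satisfy $|\zeta_i|\le C$ and $E|\zeta_i|\le C\langle v\rangle/\sqrt n$.

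Put $\ell=2d+2$ and expand $E[(\sum_i\zeta_i)^\ell]$. A term vanishes if some index occurs in it exactly once. The other terms contain at most $\ell/2$ distinct indices, so there are at most $Cn^{\ell/2}$ of them. Each is at most $C\max_iE|\zeta_i|$ in absolute value. Hence $E\|D_n(v)\|^\ell\le C\langle v\rangle/\sqrt n$. By Fubini's theorem and $\ell-1>d$, the random variable

$$J_n=\int_{\mathbb R^d}\frac{\|D_n(y)\|^\ell}{\langle y\rangle^\ell}\,dy\qquad\text{satisfies}\qquad E[J_n]\le\frac C{\sqrt n}\int_{\mathbb R^d}\langle y\rangle^{1-\ell}\,dy\to0. \tag{5.2}$$

**Morrey's averaging argument.** Given $v\in\mathbb R^d$, let $B$ be the ball with center $0$ and radius $r=\langle v\rangle\ge1$. Its volume $|B|$ is at least that of the unit ball. On $B$ we have $\langle y\rangle\le2r$, so $\int_B\|D_n\|^\ell\le(2r)^\ell J_n$.

For $z\in B$ and $0<s\le1$, the map $y\mapsto z+s(y-z)$ sends $B$ into $B$ and has Jacobian $s^d$. Jensen's inequality therefore gives

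$$\frac1{|B|}\int_B\|D_n(z+s(y-z))\|\,dy\le\Big(\frac{s^{-d}}{|B|}\int_B\|D_n\|^\ell\Big)^{1/\ell}\le Cr\,s^{-d/\ell}J_n^{1/\ell}.$$

Now average (5.1) over $y\in B$. Since $\|y-z\|\le2r$ and $\int_0^1s^{-d/\ell}ds\le2$, we obtain

$$\Big|R_n(z)-\frac1{|B|}\int_BR_n(y)\,dy\Big|\le Cr^2J_n^{1/\ell},\qquad z\in B.$$

Taking $z=v$ and $z=0$, and using $R_n(0)=0$, yields $|R_n(v)|\le C\langle v\rangle^2J_n^{1/\ell}$. This holds for all $v$ and every realization of the data. Thus $M_n\le CJ_n^{1/\ell}$, and (3.4) follows from (5.2) and Markov's inequality. □
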